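\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\km}{\kappa_{\textup{m}}}
\newcommand{\kmdc}{\kappa_{\textup{mdc}}}
\newcommand{\xicp}{\xi^{\textup{cp}}}
\newcommand{\Flow}{F_{\textup{low}}}
\newcommand{\Dsucc}{\Delta_{\textup{succ}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{stepassumption}{Step Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Complexity Proof for the Indefinite Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the theorem of Leconte and Orban that the indefinite proximal gradient methods TRDH and iTRDH bring their criticality measures below \(\epsilon\) in \(O(\epsilon^{-2})\) iterations.
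  The existing analysis of iTRDH first identifies radii that guarantee a very successful iteration, and then propagates a lower bound on the trust-region radius by induction.
  We remove both steps and use instead one inequality, written at the last unsuccessful iteration.
  The proof needs fewer assumptions, and its constants are no larger.
  For TRDH, an example shows that the radius must be controlled from below, and a condensed form of the known argument recovers the known bounds.
\end{abstract}

\section{Introduction}

This note concerns the bound-constrained regularized problem
\begin{equation}
  \label{eq:nlp}
  \underset{x \in \R^n}{\text{minimize}} \ F(x) := f(x) + h(x)
  \quad \text{subject to} \ \ell \leq x \leq u.
\end{equation}
Here \(f\) is of class \(\mathcal{C}^1\) near the box \([\ell, u]\), whose bounds may be infinite, and the regularizer \(h\) is proper and lower semicontinuous (lsc).
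No convexity is assumed.

\citet{lo-2023} solve~\eqref{eq:nlp} with two trust-region methods whose model Hessians are diagonal and possibly indefinite.
The first, TRDH, solves two subproblems per iteration and inherits an \(O(\epsilon^{-2})\) complexity bound from \citet{abo-2022}.
The second, iTRDH, solves only one.
The main theorem of~\citep{lo-2023} is that iTRDH retains the \(O(\epsilon^{-2})\) bound.
Its proof \citep[\S5.2]{lo-2023} has four steps:
\begin{enumerate}
  \item an iteration is very successful if its radius is small relative to the criticality measure;
  \item by induction, every radius exceeds a multiple of the smallest measure observed so far;
  \item the decrease in \(F\) limits the number of successful iterations;
  \item steps 2 and 3 limit the number of unsuccessful iterations.
\end{enumerate}

We show that steps 1 and 2 can be deleted.
The measure of iTRDH is built from the predicted decrease, so step 3 involves no radius.
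Step 4 needs only one radius to be large, and we are free to choose which.
We choose that of the last rejected step, which is large precisely because the step was rejected.

The resulting proof is that of Theorem~\ref{thm:itrdh}.
Theorem~\ref{thm:trdh} adds TRDH, so that the complexity bounds of~\citep{lo-2023} are all proved here without appeal to an outside result.

\subsection*{Related research}

The four-step scheme is the standard one for trust-region methods; \citep{lo-2023} adapts it from \citet[\S2.3]{cgt-2022} and \citet[Theorem~6.4.3]{cgt-2000}.
Our inequalities~\eqref{eq:facts} are classical and belong to that scheme.
Our proof of Theorem~\ref{thm:trdh} condenses \citep[Theorem~3.4 and Lemmas~3.6--3.7]{abo-2022}, and we claim no new idea in it.

\citet{lo-unbounded} and \citet{dpr-2025} extend the complexity theory of proximal trust-region methods to unbounded model Hessians.
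For smooth problems, \citet{clr-2018} obtain concise analyses by changing the way the radius is defined, whereas we leave the algorithms unchanged.
\citet{rb-2026} cover many radius updates at once by means of three structural conditions, the first of which is a lower bound of the kind proved in step 2.
Theorem~\ref{thm:itrdh} uses only their other two, contraction and bounded expansion, which is possible because the measure of iTRDH is not the gradient norm.

The idea of drawing information from unsuccessful iterations is borrowed from direct search.
\citet{vicente-2013} bounds the step size from below by going back to the latest unsuccessful iteration, and \citet{kr-2014} organize their analysis around the unsuccessful iterates.
Our contribution is to observe that, for iTRDH, a single such iteration suffices.
We know of no earlier proof of the iTRDH bound other than that of~\citep{lo-2023}.

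\subsection*{Notation}

The trust region is defined by a norm \(\|\cdot\|\) such that \(\|\cdot\| \leq \|\cdot\|_2\), for instance the Euclidean norm or the \(\ell_\infty\)-norm used in~\citep{lo-2023}.
The number of elements of a set \(A\) is \(|A|\).

\section{Background}
\label{sec:background}

We recall the models of~\citep{lo-2023}.
Let \(x_k \in [\ell, u]\) with \(h(x_k)\) finite, let \(d_k \in \R^n\), and let \(\psi_k\) be a proper lsc model of \(h(x_k + \cdot)\) with \(\psi_k(0) = h(x_k)\).
Define
\begin{align*}
  L_k(s) & := f(x_k) + \nabla f(x_k)^T s + \psi_k(s), \\
  m_k(s) & := L_k(s) + \tfrac12 s^T \diag(d_k)\, s, \\
  C_k(\Delta) & := \{ s \mid \ell \leq x_k + s \leq u, \ \|s\| \leq \Delta \}.
\end{align*}
Given a radius \(\Delta_k > 0\) and a steplength \(\nu_k > 0\), the Cauchy step and its decrease are
\begin{equation}
  \label{eq:cauchy}
  s_{k,1} \in \argmin_{s \in C_k(\Delta_k)} \ L_k(s) + \tfrac12 \nu_k^{-1} \|s\|_2^2,
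  \qquad
  \xicp_k := F(x_k) - L_k(s_{k,1}).
\end{equation}
Given \(r_k \in [0, \Delta_k]\), the trial step and its predicted decrease are
\begin{equation}
  \label{eq:step}
  s_k \in \argmin_{s \in C_k(r_k)} \ m_k(s),
  \qquad
  \xi_k := F(x_k) - m_k(s_k).
\end{equation}
Both minimizers exist, as the objectives are lsc and the feasible sets are compact and contain \(0\).
Both objectives equal \(F(x_k)\) at \(s = 0\), so that \(\xi_k \geq 0\) and
\begin{equation}
  \label{eq:cauchy-decrease}
  \xicp_k \geq \tfrac12 \nu_k^{-1} \|s_{k,1}\|_2^2.
\end{equation}

In~\citep{lo-2023}, \(h\) is also separable, which makes~\eqref{eq:step} easy to solve, and \(\partial \psi_k(0) = \partial h(x_k)\), which serves to relate \(\xicp_k = 0\) to stationarity.
Neither property plays a role in counting iterations.

\section{Complexity of the indefinite proximal gradient method}

\subsection{The algorithms and their basic properties}

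Algorithm~\ref{alg:main} states both methods, with \(\pi_k\) denoting the criticality measure that~\citep{lo-2023} assigns to each.
We stop if \(\pi_k = 0\), since \(\rho_k\) is then undefined.

\begin{algorithm}[ht]
  \caption{TRDH and iTRDH \citep[\S5]{lo-2023}.}
  \label{alg:main}
  \begin{algorithmic}[1]
    \State Fix \(0 < \eta_1 \leq \eta_2 < 1\), \(0 < \gamma_1 \leq \gamma_2 < 1 < \gamma_3 \leq \gamma_4\), \(\alpha > 0\) and \(\beta \geq 1\).
    \State Fix \(\Delta_0 > 0\) and \(x_0 \in [\ell, u]\) with \(h(x_0)\) finite.
    \For{\(k = 0, 1, \dots\)}
      \State Select \(d_k\) and \(\psi_k\), and obtain \(s_k\) from~\eqref{eq:step}, with
      \[
        \begin{array}{l|ccc}
          & \nu_k^{-1} & r_k & \pi_k \\ \hline
          \text{TRDH} & \|d_k\|_\infty + \alpha^{-1} \Delta_k^{-1} & \min(\Delta_k, \beta \|s_{k,1}\|) & (\xicp_k / \nu_k)^{1/2} \\
          \text{iTRDH} & \|d_k\|_\infty + \alpha^{-1} & \Delta_k & (\xi_k / \nu_k)^{1/2}
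        \end{array}
      \]
      \State Stop if \(\pi_k = 0\). Otherwise, let \(\rho_k := (F(x_k) - F(x_k + s_k)) / \xi_k\).
      \State Let \(x_{k+1} := x_k + s_k\) if \(\rho_k \geq \eta_1\) (successful), and \(x_{k+1} := x_k\) if not (unsuccessful).
      \State Select
      \[
        \Delta_{k+1} \in
        \begin{cases}
          [\gamma_3 \Delta_k, \, \gamma_4 \Delta_k] & \text{if } \rho_k \geq \eta_2 \text{ (very successful)}, \\
          [\gamma_2 \Delta_k, \, \Delta_k] & \text{if } \eta_1 \leq \rho_k < \eta_2, \\
          [\gamma_1 \Delta_k, \, \gamma_2 \Delta_k] & \text{if } \rho_k < \eta_1.
        \end{cases}
      \]
    \EndFor
  \end{algorithmic}
\end{algorithm}

We use the following assumptions, the last of them for TRDH only.

\begin{assumption}
  \label{asm:bounded}
  For some \(d_{\max} > 0\) and \(\Flow \in \R\), every \(k\) satisfies \(\|d_k\|_\infty \leq d_{\max}\) and \(F(x_k) \geq \Flow\).
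\end{assumption}

\begin{stepassumption}
  \label{asm:error}
  For some \(\km > 0\), every \(k\) satisfies \(F(x_k + s_k) - m_k(s_k) \leq \km \|s_k\|^2\).
\end{stepassumption}

\begin{stepassumption}
  \label{asm:mdc}
  For some \(\kmdc \in (0, 1)\), every \(k\) satisfies \(\xi_k \geq \kmdc \xicp_k\).
\end{stepassumption}

All three follow from the hypotheses of~\citep{lo-2023}.
There, the model error is bounded in absolute value by \(\km \|s_k\|_2^2\).
That gives Step Assumption~\ref{asm:error} with the same constant in the Euclidean norm, and with \(n \km\) in the \(\ell_\infty\)-norm.
The estimates of~\citep{lo-2023} identify the two norms, and we do the same when comparing constants.

Suppose that iterations \(0, \dots, N-1\) have been completed, and split them into the successful ones, \(S_N\), and the unsuccessful ones, \(U_N\).
Then
\begin{subequations}
  \label{eq:facts}
  \begin{align}
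    (1 - \rho_k) \xi_k & = F(x_k + s_k) - m_k(s_k) \leq \km \|s_k\|^2 \qquad (k < N), \label{eq:ratio} \\
    \eta_1 \sum_{k \in S_N} \xi_k & \leq F(x_0) - F(x_N) \leq F(x_0) - \Flow, \label{eq:sum} \\
    \Delta_N & \leq \Delta_0 \, \gamma_4^{|S_N|} \, \gamma_2^{|U_N|}. \label{eq:product}
  \end{align}
\end{subequations}
Indeed, \eqref{eq:ratio} is the definition of \(\rho_k\) followed by Step Assumption~\ref{asm:error}, \eqref{eq:sum} adds up the acceptance tests, and~\eqref{eq:product} multiplies the radius updates.

For \(\epsilon > 0\), let \(k(\epsilon) := \inf \{k \mid \pi_k \leq \epsilon\}\), which is \(+\infty\) if there is no such \(k\).
Let \(S(\epsilon)\) and \(U(\epsilon)\) be the sets of successful and unsuccessful iterations \(k < k(\epsilon)\).
We abbreviate \(c := |\log_{\gamma_2} \gamma_4|\).

\subsection{The variant with one proximal operator}

The main result is the following.

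\begin{theorem}
  \label{thm:itrdh}
  Let iTRDH satisfy Assumption~\ref{asm:bounded} and Step Assumption~\ref{asm:error}, and let \(\epsilon > 0\).
  Set \(\nu_{\min} := 1 / (d_{\max} + \alpha^{-1})\) and \(\delta := \epsilon \sqrt{(1 - \eta_1) \nu_{\min} / \km}\).
  Then
  \begin{equation}
    \label{eq:itrdh}
    |S(\epsilon)| \leq \frac{F(x_0) - \Flow}{\eta_1 \nu_{\min} \epsilon^2},
    \qquad
    |U(\epsilon)| \leq c \, |S(\epsilon)| + \max \Bigl( 0, \, \log_{\gamma_2} \frac{\gamma_2 \delta}{\Delta_0} \Bigr).
  \end{equation}
  In particular, \(k(\epsilon) = O(\epsilon^{-2})\) as \(\epsilon \downarrow 0\).
\end{theorem}

\begin{proof}
  Fix a finite \(N \leq k(\epsilon)\).
  Every \(k < N\) has \(\xi_k = \nu_k \pi_k^2 > \nu_{\min} \epsilon^2\), so~\eqref{eq:sum} gives the first bound for \(S_N\).
  The second bound, for \(S_N\) and \(U_N\), is trivial if \(U_N\) is empty.
  Otherwise, let \(j\) be the last element of \(U_N\).
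  Then \(\rho_j < \eta_1\), \(|U_j| = |U_N| - 1\) and \(|S_j| \leq |S_N|\), so~\eqref{eq:ratio} and~\eqref{eq:product} at \(j\) yield
  \begin{equation}
    \label{eq:key}
    \delta < \sqrt{(1 - \rho_j) \xi_j / \km} \leq \|s_j\| \leq \Delta_j \leq \Delta_0 \, \gamma_4^{|S_N|} \, \gamma_2^{|U_N| - 1},
  \end{equation}
  and the second bound follows on taking logarithms.
  Thus \(N = |S_N| + |U_N|\) cannot be arbitrarily large, so \(k(\epsilon)\) is finite and we may take \(N = k(\epsilon)\).
\end{proof}

The first bound in~\eqref{eq:itrdh} is that of \citep[Lemma~2]{lo-2023}.
The proof of \citep[Lemma~3]{lo-2023} arrives at \(|U(\epsilon)| \leq c \, |S(\epsilon)| + \log_{\gamma_2} t\), where
\[
  t = \gamma_1 \epsilon \sqrt{1 - \eta_2} \, \min \bigl( \Delta_0^{-1} \sqrt{\nu_{\min} / \km}, \ \pi_0^{-1} \bigr).
\]
Outside the trivial case \(\pi_0 \leq \epsilon\), we have \(t \leq \min(1, \gamma_2 \delta / \Delta_0)\), because \(\gamma_1 \leq \gamma_2\) and \(\eta_1 \leq \eta_2\).
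Hence our second bound implies theirs.

The proof also uses less than that of~\citep{lo-2023}:
\begin{itemize}
  \item it assumes neither Step Assumption~\ref{asm:mdc} nor infinitely many successful iterations;
  \item it does not involve \(\eta_2\), \(\gamma_1\) or \(\gamma_3\), and applies to any positive radii such that
  \begin{equation}
    \label{eq:upper-only}
    \Delta_{k+1} \leq \gamma_4 \Delta_k \ \text{ if } \rho_k \geq \eta_1,
    \qquad
    \Delta_{k+1} \leq \gamma_2 \Delta_k \ \text{ if } \rho_k < \eta_1;
  \end{equation}
  \item it allows a model error \(\km \|s_k\|^p\) with any \(p > 0\), provided we use a \(p\)-th root in~\eqref{eq:key} and set \(\delta := ((1 - \eta_1) \nu_{\min} \epsilon^2 / \km)^{1/p}\), which changes only the logarithmic term.
\end{itemize}

\subsection{The variant with two proximal operators}

In TRDH, \(\nu_k\) depends on \(\Delta_k\), and must first be bounded away from zero.

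\begin{theorem}[{\citealp[Propositions~5 and~6]{lo-2023}}]
  \label{thm:trdh}
  Let TRDH satisfy Assumption~\ref{asm:bounded} and Step Assumptions~\ref{asm:error} and~\ref{asm:mdc}, and let \(\epsilon > 0\).
  Set
  \[
    \Dsucc := \frac{\kmdc (1 - \eta_2)}{2 \km \alpha \beta^2},
    \quad
    \Delta_{\min} := \min(\Delta_0, \gamma_1 \Dsucc),
    \quad
    \nu_{\min} := \frac{1}{d_{\max} + \alpha^{-1} \Delta_{\min}^{-1}}.
  \]
  Then
  \[
    |S(\epsilon)| \leq \frac{F(x_0) - \Flow}{\eta_1 \kmdc \nu_{\min} \epsilon^2},
    \qquad
    |U(\epsilon)| \leq c \, |S(\epsilon)| + \log_{\gamma_2} \frac{\Delta_{\min}}{\Delta_0}.
  \]
  In particular, \(k(\epsilon) = O(\epsilon^{-2})\) as \(\epsilon \downarrow 0\).
\end{theorem}

\begin{proof}
  By~\eqref{eq:ratio}, \eqref{eq:cauchy-decrease} with \(\nu_k \leq \alpha \Delta_k\), and Step Assumption~\ref{asm:mdc},
  \[
    (1 - \rho_k) \xi_k
    \leq \km \beta^2 \|s_{k,1}\|_2^2
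    \leq 2 \km \alpha \beta^2 \Delta_k \xicp_k
    \leq (1 - \eta_2) \frac{\Delta_k}{\Dsucc} \, \xi_k.
  \]
  The radius decreases only if \(\rho_k < \eta_2\), in which case \(\Delta_k > \Dsucc\) and \(\Delta_{k+1} > \gamma_1 \Dsucc\).
  Thus \(\Delta_k \geq \Delta_{\min}\) and \(\nu_k \geq \nu_{\min}\) throughout.
  Fix a finite \(N \leq k(\epsilon)\).
  Every \(k < N\) has \(\xi_k \geq \kmdc \nu_k \pi_k^2 > \kmdc \nu_{\min} \epsilon^2\), so~\eqref{eq:sum} gives the first bound for \(S_N\), and~\eqref{eq:product} with \(\Delta_N \geq \Delta_{\min}\) gives the second for \(U_N\).
  As before, \(k(\epsilon)\) is finite and we may take \(N = k(\epsilon)\).
\end{proof}

We finish with the limits that~\citep{lo-2023} deduces from the complexity bounds.
The computation in the proof is that of \citep[Proposition~2]{lo-2023}.

\begin{corollary}
  \label{cor:liminf}
  In the setting of either theorem, if the algorithm never stops, then \(\liminf \pi_k = 0\) and \(\liminf (\xicp_k / \nu_k)^{1/2} = 0\).
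\end{corollary}

\begin{proof}
  The \(\pi_k\) are positive and their infimum is zero, which gives the first limit.
  For TRDH, the two limits are the same.
  For iTRDH, \(s_{k,1}\) is feasible in~\eqref{eq:step}, so~\eqref{eq:cauchy-decrease} gives
  \[
    \xi_k \geq \xicp_k - \tfrac12 \|d_k\|_\infty \|s_{k,1}\|_2^2
    \geq (1 - \nu_k \|d_k\|_\infty) \, \xicp_k
    = \frac{\xicp_k}{1 + \alpha \|d_k\|_\infty}.
  \]
  Hence \(\xicp_k / \nu_k \leq (1 + \alpha d_{\max}) \pi_k^2\).
\end{proof}

\section{Examples}

Two examples mark the limits of the statements above; the proofs do not depend on them.
In both, \(n = 1\), there are no bounds, \(f(x) = \tfrac12 x^2\), \(\psi_k(s) = h(x_k + s)\), \(\alpha = 1\), \(\gamma_1 = \gamma_2 = \tfrac12\), \(\gamma_3 = \gamma_4 = 2\), \(d_k \in \{0, 2\}\) and \(F \geq 0\).
The model error is \(\pm \tfrac12 s^2\), so Assumption~\ref{asm:bounded} and Step Assumption~\ref{asm:error} hold.

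The first example shows that Theorem~\ref{thm:trdh}, unlike Theorem~\ref{thm:itrdh}, fails under~\eqref{eq:upper-only} alone.

\begin{example}
  Run TRDH with \(h = 0\), \(d_k = 0\), \(\beta = 1\) and \(x_0 = 1\), but with the radii \(\Delta_k = 2^{-k-2}\), which satisfy~\eqref{eq:upper-only}.
  If \(0 < x_k \leq 1\), then \(\nu_k = \Delta_k\), \(s_k = s_{k,1} = -\Delta_k x_k\), \(\xi_k = \xicp_k = \Delta_k x_k^2\) and \(\pi_k = x_k\).
  The radii sum to \(\tfrac12\), so \(x_k\) stays in \([\tfrac12, 1]\) and \(\pi_k \geq \tfrac12\) for all \(k\).
\end{example}

The second example concerns which iterations are counted.
The text of~\citep{lo-2023}, and its proof of the bound on \(|U(\epsilon)|\), count iterations until the measure drops below \(\epsilon\), as we do.
Its displayed definition, read literally, includes every \(k\) with \(\pi_k > \epsilon\).
The bounds on \(|S(\epsilon)|\) remain true under that reading, by~\eqref{eq:sum} with \(N\) arbitrary.
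However, no bound on \(|U(\epsilon)|\) is then possible for either method, and \(\liminf \pi_k\) cannot be replaced with \(\lim \pi_k\) in Corollary~\ref{cor:liminf}.

\begin{example}
  Let \(h(2) = -1\) and \(h = 0\) elsewhere.
  Run either method with \(\beta = 2\), \(x_0 = \tfrac{1}{16}\), \(\Delta_0 = 4\), \(d_k = 2\) for even \(k\), and \(d_k = 0\) for odd \(k\).
  Suppose that \(x := x_k \in (0, \tfrac{1}{16}]\), and write \(\bar{s} := 2 - x\).

  Let \(k\) be even and \(\Delta_k = 4\).
  Then \(\nu_k = \tfrac49\) for TRDH and \(\nu_k = \tfrac13\) for iTRDH.
  As \(m_k(\bar{s}) - F(x) = 3 - 2x > 0\) and \(\nu_k^{-1} > d_k\), neither~\eqref{eq:cauchy} nor~\eqref{eq:step} selects \(\bar{s}\).
  Thus \(s_{k,1} = -\nu_k x\), \(s_k = -x/2\), \(\xicp_k = \nu_k x^2\), \(\xi_k = x^2 / 4\) and \(\rho_k = \tfrac32\).
  It follows that \(x_{k+1} = x/2\) and \(\Delta_{k+1} = 8\).

  Let \(k\) be odd and \(\Delta_k = 8\).
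  Then \(\nu_k = 8\) for TRDH and \(\nu_k = 1\) for iTRDH.
  For TRDH, \(s_{k,1} = \bar{s}\), because \(xs + s^2/16 + h(x + s)\) is at most \(-\tfrac58\) at \(\bar{s}\) and at least \(-4x^2\) elsewhere.
  For both methods, \(s_k = \bar{s}\), because \(xs + h(x + s)\) is at most \(-\tfrac78\) at \(\bar{s}\) and at least \(-\tfrac12\) elsewhere in \([-8, 8]\).
  Hence \(\xi_k \geq \xicp_k\) and \(\pi_k^2 \geq \tfrac{7}{64}\).
  As \(F(2) = 1 > F(x)\), the step is rejected, \(x_{k+1} = x\) and \(\Delta_{k+1} = 4\).

  The pattern repeats forever, and Step Assumption~\ref{asm:mdc} holds with \(\kmdc = \tfrac12\).
  Every even iteration is successful, and every odd iteration is unsuccessful with \(\pi_k > \tfrac14\).
\end{example}

\section{Discussion and future work}

The complexity of iTRDH follows from the sum~\eqref{eq:sum}, the product~\eqref{eq:product}, and the model error at one iteration.
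A lower bound on the radius still has a purpose, though not in the count: \(\pi_k\) depends on \(\Delta_k\), and may be small merely because \(\Delta_k\) is.
The freedom allowed by~\eqref{eq:upper-only} is therefore a property of the proof, and we do not recommend shrinking the radius at will.
For the same reason, the extension to exponents \(p < 2\) does not give an \(O(\epsilon^{-2})\) bound for the gradient norm under weaker smoothness.

The proof of Theorem~\ref{thm:itrdh} uses neither the diagonal form of the model nor the optimality of \(s_k\).
It applies to any trust-region method that satisfies~\eqref{eq:facts} and stops on a small predicted decrease.
It would be interesting to know whether the same device shortens the analyses of \citep{lo-unbounded,dpr-2025}, in which the model Hessians may grow.

\end{document}
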